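# Curvature and the Optimal Transport of Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the information relevance matrix of Malamud, Cieslak and Schrimpf (2021) governs disclosure in non-linear Bayesian persuasion in the way the Hessian does in moment persuasion. We show the following.

1. For state-independent payoffs and small state spaces, a positive semi-definite matrix always makes full disclosure optimal if and only if the receivers' action is a geodesic barycenter. A negative semi-definite matrix always makes no disclosure optimal if and only if the problem is one of moment persuasion.
2. When the matrix is negative definite and uncertainty has size $\varepsilon$, optimal designs converge to the solutions of a second persuasion problem, about second moments. Its value is the coefficient of $\varepsilon^4$ in the gain from persuasion. The limit is in general informative, contrary to what has been claimed.
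3. For Gaussian priors and an indefinite, non-degenerate matrix, the limit is the linear policy refined by a solution of the same second problem.

For a single receiver and a state-independent payoff, the second problem is driven by the Ma–Trudinger–Wang curvature of the receiver's loss. On a sphere, a strictly risk-averse sender reveals the state up to its sign.

## 1 Introduction

We study Bayesian persuasion (Kamenica and Gentzkow, 2011) with a multidimensional state and receivers whose action depends non-linearly on their beliefs. In moment persuasion, where the action is a posterior mean, a sender with a convex payoff reveals everything and a sender with a concave payoff reveals nothing. Malamud, Cieslak and Schrimpf (2021), henceforth MCS, propose an *information relevance matrix* $\mathcal D$ as the substitute for the Hessian in general problems. It determines the leading term of the gain from persuasion when uncertainty is small. Does it also determine what is disclosed?

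We first consider the sign of $\mathcal D$. The receivers' optimality conditions define a connection on the state space, and $\mathcal D$ is the Hessian of a state-independent payoff for that connection. Theorem 1 identifies exactly the receivers for whom convexity implies full disclosure, and those for whom concavity implies no disclosure. The second class is strictly smaller, and the difference between them is curvature.

We then determine what a concave sender actually does. Moving the posterior mean by a small amount has a quadratic cost. It has a linear benefit if the movement is correlated with news about second moments. So the sender reveals second moments while keeping the mean almost fixed. This incentive is of order $\varepsilon^4$, but it is the only one acting in the concealed directions, and so it selects the limiting design (Theorem 2).

MCS state that the limiting partition is trivial when $\mathcal D$ is negative semi-definite. We show that for negative definite $\mathcal D$ all cells have the same mean, but that typically every available signal is used and the cells are bounded by quadrics. For indefinite $\mathcal D$ and a Gaussian prior, the limit can be strictly finer than the linear policy of Tamura (2018). Thus the number of positive eigenvalues of $\mathcal D$ does not determine how much is revealed.

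The closest earlier work is by Kolotilin, Corrao and Wolitzky (2025). For one-dimensional actions and states, they show that under a twist condition optimal signals pool at most two states, so that no disclosure is generically suboptimal. Our Lemma A.1 is a multidimensional form of their perturbation argument. We know of no earlier result, in any dimension, that gives the $\varepsilon^4$ term or the design it selects. The structure of optimal designs in moment persuasion is studied by Dworczak and Kolotilin (2024), Malamud and Schrimpf (2021), and Kramkov and Sîrbu (2023).

We borrow several ideas from geometry. Deriving a connection from a loss function goes back to Eguchi (1992). Jensen's inequality for geodesic barycenters, which is the easy half of Theorem 1(a), is classical (Kendall, 1990; Émery and Mokobodzki, 1991). The curvature that we encounter was introduced by Ma, Trudinger and Wang (2005) in the regularity theory of optimal transport; see also Loeper (2009) and Kim and McCann (2010).

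## 2 The Model

The state is $\varepsilon\omega\in\mathbb R^L$, where $\varepsilon>0$ measures uncertainty. The vector $\omega$ has a density $\mu_0$, mean zero, covariance $\Sigma$, and finite moments of all orders. Receivers take an action $a\in\mathbb R^M$, and the sender obtains $W(a,\varepsilon\omega)$. Subscripts denote partial derivatives.

### 2.1 Receivers

As in MCS, a posterior $\nu$ induces the action $a(\nu)$ that solves
$$\int G(a,\varepsilon\omega)\,d\nu(\omega)=0 .$$
For a single receiver with utility $U$, we have $G=U_a$.

**Assumption 1.** *The functions $W$ and $G$ are smooth. They and their derivatives up to order five grow at most polynomially. Moreover, $G(0,0)=0$, and $z^\top G_a(a,\omega)z\le-c|z|^2$ for some $c>0$ and all $a,\omega,z$.*

The last condition makes $a(\nu)$ exist and be unique. We write $a_*(\omega)$ for the root of $G(\cdot,\omega)$.

### 2.2 Optimal Information Design

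A design is a signal $S$ jointly distributed with $\omega$. We identify it with the distribution of the posterior, and convergence of designs means weak convergence of these distributions. For $K\in\{1,2,\dots,\infty\}$, let $V_K(\varepsilon)$ be the supremum of the sender's expected payoff over designs with at most $K$ signals. The case $K=\infty$ imposes no restriction, and $V_1$ is the payoff from no disclosure.

**Definition 1.** A family of such designs, indexed by $\varepsilon$, is *asymptotically optimal* if its payoff is $V_K(\varepsilon)-o(\varepsilon^4)$. A *limit design* is a limit of such a family along a sequence $\varepsilon\to0$.

Exactly optimal designs are a special case.

### 2.3 The Information Relevance Matrix

Let $\lambda(\omega)^\top=W_aG_a^{-1}$, evaluated at $(a_*(\omega),\omega)$. Define
$$\mathcal D(\omega)=D_{\omega\omega}\big[W(a_*(\omega),\omega)\big]-W_{\omega\omega}+\lambda^\top G_{\omega\omega}. \tag{1}$$
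The definition in MCS omits the last term, so the two agree when $G$ is affine in $\omega$. The term is needed in general. For instance, if $G=g(\omega)-a$ and $W$ is linear in $a$ alone, all designs are equivalent, and it is (1) that vanishes.

Let $\mathcal L=W-\lambda(0)^\top G$, so that $\mathcal L_a(0,0)=0$. Put $\mathcal G=G_a^{-1}G_\omega$ at the origin. The chain rule gives
$$\mathcal D:=\mathcal D(0)=\mathcal G^\top\mathcal L_{aa}\mathcal G-\mathcal G^\top\mathcal L_{a\omega}-\mathcal L_{a\omega}^\top\mathcal G . \tag{2}$$
The same formula holds at every state. It shows that $\mathcal D(\omega)$ transforms as a quadratic form when states are relabeled.

## 3 Full Disclosure and No Disclosure

In this section $\varepsilon=1$, the prior varies, and $W=W(a)$. Some restriction on $W$ is unavoidable, because a state-dependent payoff can be changed away from the graph of $a_*$ without changing $\mathcal D$.

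Suppose that $L=M$ and that $G_\omega(0,0)$ is invertible. After relabeling states, $a_*(\omega)=\omega$ near the origin. Normalize the receivers' condition by setting
$$\tilde G(a,\omega)=-G_a(a,a)^{-1}G(a,\omega)=(\omega-a)+\tfrac12\Gamma_a(\omega-a,\omega-a)+O(|\omega-a|^3).$$
The symmetric bilinear maps $\Gamma_a$ define a connection, whose geodesics solve $\gamma''+\Gamma_\gamma(\gamma',\gamma')=0$. Formula (1) becomes
$$\mathcal D(a)=D^2W(a)-DW(a)\,\Gamma_a ,$$
so that $(W\circ\gamma)''=\mathcal D(\gamma',\gamma')$ along geodesics.

By a theorem of Whitehead (1932), any two points $a,\omega$ of a sufficiently small ball are joined by a unique geodesic $[0,1]\to\mathbb R^L$ that stays in the ball. We write $\log_a\omega$ for its initial velocity.

**Theorem 1 (Local and global optimality).** *Let $\Omega$ be a sufficiently small open ball centered at the origin. Consider all smooth payoffs $W(a)$ and all priors with a positive density on $\Omega$.*

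*(a) The condition $\mathcal D\succeq0$ on $\Omega$ always makes full disclosure optimal if and only if*
$$\tilde G(a,\omega)=\log_a\omega\qquad\text{on }\Omega\times\Omega .$$

*(b) The condition $\mathcal D\preceq0$ on $\Omega$ always makes no disclosure optimal if and only if, for some diffeomorphism $g$ of $\Omega$ onto its image,*
$$\tilde G(a,\omega)=Dg(a)^{-1}\big(g(\omega)-g(a)\big)\qquad\text{on }\Omega\times\Omega .$$

In (a), the action is the geodesic barycenter of the posterior. In (b), it solves $g(a)=\int g\,d\nu$. This is moment persuasion, and it is the flat case of (a).

A receiver who minimizes expected squared Riemannian distance satisfies (a), but fails (b) unless the metric is flat on $\Omega$. The receiver $G=(\omega-a)+(\omega-a)^3$ fails both.

## 4 The Small Uncertainty Limit

Theorem 1 leaves open what a concave sender reveals outside moment persuasion. We now answer this for small $\varepsilon$. The payoff may again depend on the state, and $L$ may differ from $M$. Derivatives are taken at the origin unless stated otherwise.

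For $z\in\mathbb R^L$ and a symmetric matrix $N$, put
$$G[z,N]=G_\omega z+\tfrac12G_{\omega\omega}:N,\qquad \mathcal L_a[z,N]=\mathcal L_{a\omega}z+\tfrac12\mathcal L_{a\omega\omega}:N,$$
where the colon contracts the two $\omega$ indices. With $d=-G_a^{-1}G[z,N]$, define
$$\Phi(z,N)=d^\top\mathcal L_a[z,N]+\tfrac12d^\top\mathcal L_{aa}d=\tfrac12z^\top\mathcal Dz+z^\top q(N)+\mathcal P(N). \tag{3}$$
The second equality uses (2), and defines a linear map $q$ and a quadratic form $\mathcal P$.

**Definition 2.** For non-degenerate $\mathcal D$, the *second relevance form* is the critical value of $\Phi(\cdot,N)$:
$$\mathcal Q(N)=\mathcal P(N)-\tfrac12q(N)^\top\mathcal D^{-1}q(N).$$

**Assumption 2.** *After a linear change of variables, $\omega=(X,Y)$ and $\mathcal D=\operatorname{diag}(I,-I)$. Here $Y$ has positive dimension, $X$ is Gaussian, and $X$ and $Y$ are independent. We allow $X$ to have dimension zero, and otherwise we take $K=\infty$.*

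This covers two leading cases:

- $\mathcal D$ is negative definite, with any prior and any $K$.
- $\mathcal D$ is non-degenerate and indefinite, the prior is Gaussian, and $K=\infty$. To see this, diagonalize $\mathcal D$ and $\Sigma^{-1}$ simultaneously. The linear policy reveals $X$ and nothing else.

Let $\Sigma_Y$ be the covariance of $Y$, and let $\mathcal Q_Y(N)=\mathcal Q(\operatorname{diag}(0,N))$. The *second persuasion problem* is
$$\mathcal V_K=\sup\Big\{E\,\mathcal Q_Y\big(E[YY^\top|S]-\Sigma_Y\big)\ :\ E[Y|S]=0,\ S\text{ has at most }K\text{ values}\Big\}. \tag{4}$$

**Theorem 2 (The limiting design).** *Under Assumptions 1 and 2, every asymptotically optimal family has a convergent subsequence. Every limit design reveals $X$, and its posteriors about $Y$ solve (4). If $\mathcal D$ is negative definite, then*
$$V_K(\varepsilon)=V_1(\varepsilon)+\varepsilon^4\,\mathcal V_K+o(\varepsilon^4).$$
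*For $K\ge2$, we have $\mathcal V_K>0$ if and only if $\mathcal Q_Y$ takes a positive value.*

The form $\mathcal Q$ is simple when the state and the action have the same dimension.

**Proposition 3.** *Suppose that $L=M$ and that $G_\omega$ and $\mathcal D$ are invertible. Then*
$$\mathcal Q(N)=-\tfrac12T(N)^\top\mathcal D^{-1}T(N),\qquad T(N)=-\tfrac12\mathcal G^\top\big(\mathcal L_{a\omega\omega}-\mathcal L_{a\omega}G_\omega^{-1}G_{\omega\omega}\big):N. \tag{5}$$

Thus $\mathcal D$ is replaced by $-\mathcal D^{-1}$, and the roles of the two eigenspaces are reversed. The sender wants to reveal the components of $T(YY^\top)$ in her risk-averse directions, and to hide those in her risk-loving directions.

To interpret $T$, let $\omega_s$ be the curve through the origin with $G(0,\omega_s)=sG_\omega\omega$. Then
$$T(\omega\omega^\top)=-\tfrac12\mathcal G^\top\frac{d^2}{ds^2}\Big|_{s=0}\mathcal L_a(0,\omega_s).$$
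If $W=W(a)$, $G=U_a$ and $a_*(\omega)=\omega$, this reads
$$v^\top T(\omega\omega^\top)=-\tfrac12\,\frac{d^2}{ds^2}\Big|_{s=0}\ \lambda(0)^\top U_{aa}(0,\omega_s)\,v .$$
Up to a constant factor, the right side is the Ma–Trudinger–Wang tensor (cross-curvature) of the cost $-U$, contracted with the sender's multiplier.

We can now describe the limiting partitions of a concave sender.

**Corollary 4 (Partitions by quadrics).** *Suppose that $L=M$, $\mathcal D$ is negative definite, and $T\ne0$. Put $t(\omega)=T(\omega\omega^\top-\Sigma)$ and $\langle u,v\rangle=-u^\top\mathcal D^{-1}v$, with norm $\|\cdot\|$.*

- *For finite $K$, every limit design is a partition into $K$ cells of positive probability. All cells have mean zero, and the vectors $c_k=E[t\,|\,\Omega_k]$ are distinct. For some $b_k\in\mathbb R^L$, up to null sets,*
$$\Omega_k=\Big\{\omega:\ k\in\arg\max_l\ \big(\langle c_l,t(\omega)\rangle-\tfrac12\|c_l\|^2+b_l^\top\omega\big)\Big\}.$$
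*Along the convergent subsequence, the probability of signal $k$ given $\omega$ converges to $\mathbf 1_{\Omega_k}$ in $L^1(\mu_0)$.*
- *If $\mu_0$ is symmetric, these partitions are optimal $K$-means clusterings of $t(\omega)$. Moreover, $\mathcal V_\infty=\frac12E\|t\|^2$, and for $K=\infty$ every limit design reveals $t(\omega)$.*

Our results do not cover degenerate $\mathcal D$, or indefinite $\mathcal D$ outside Assumption 2.

## 5 Examples

**Example 1.** Let $L=M=1$, $G=\omega-a$ and $W=-a^2+a\omega^2$, with $\omega$ uniform on $[-1,1]$. The problem is analytic and in generic position in the sense of MCS. Under either definition, $\mathcal D=-2$. Here $T(N)=N$ and $\mathcal Q(N)=N^2/4$.

For $K=2$, Corollary 4 gives the cells $\{|\omega|<\theta\}$ and $\{|\omega|>\theta\}$. The variance of $E[\omega^2|S]$ is $\theta(1-\theta)(1+\theta)^2/9$, which is maximal at
$$\theta=(1+\sqrt{17})/8 .$$
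So the optimal partitions converge to two non-trivial cells, one of which is disconnected. This contradicts the linearized partition theorem of MCS. The strict inequalities that define their cells read $0>0$ when two cells have the same mean, and so cannot identify the limit.

For $K=\infty$, the limit reveals $|\omega|$, and the gain is $\varepsilon^4/45+o(\varepsilon^4)$.

**Example 2.** Let the receiver minimize expected squared distance on a Riemannian manifold of dimension $L\ge2$, with curvature tensor $R$. In normal coordinates,
$$\operatorname{dist}(a,\omega)^2=|a-\omega|^2-\tfrac13\,a^\top R(a,\omega)\omega+\text{terms of order five}.$$
Hence $G=\omega-a+\frac13R(a,\omega)\omega+\cdots$. Extend $G$ outside a neighborhood of the origin in any way that satisfies Assumption 1. For a payoff $W(a)$ with gradient $w$ at the origin, we get
$$\mathcal D=D^2W(0),\qquad T(\omega\omega^\top)=\tfrac13R(w,\omega)\omega .$$

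Suppose that the curvature is a constant $\kappa\neq0$ and that $w\ne0$. Write $\omega=s\,w/|w|+y$ with $y\perp w$. Then
$$T(\omega\omega^\top)=\tfrac{\kappa}{3}\big(|y|^2w-|w|\,s\,y\big).$$
This vector determines $\omega$ up to sign whenever $s$ and $y$ are non-zero. So, for a symmetric prior and negative definite $\mathcal D$, **the unconstrained optimal designs converge to the design that reveals the pair $\{\omega,-\omega\}$.** This holds however small $\kappa\ne0$ is, while at $\kappa=0$ no disclosure is optimal for concave $W$. If $\mathcal D=-I$ and the prior is standard Gaussian, then
$$\mathcal V_\infty=(L-1)\kappa^2|w|^2/6 .$$

Now keep the Gaussian prior and let $\mathcal D=\operatorname{diag}(I,-I)$. If $w$ lies in the space of $Y$ and $\dim Y\ge2$, the same argument shows that the limit reveals $X$ and $\{Y,-Y\}$. If $w$ lies in the space of $X$, then $\mathcal Q_Y\le0$, and the limit keeps $E[|Y|^2\,|\,S]$ constant.

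# Appendix

## A Full Disclosure and No Disclosure: Proofs

Let $r$ be the radius of $\Omega$. If $|a|=r$, $\omega\in\Omega$ and $r$ is small, then
$$a^\top\tilde G(a,\omega)\le-\tfrac12|\omega-a|^2+Cr|\omega-a|^2<0 .$$
So the vector field $\int\tilde G(\cdot,\omega)\,d\nu$ points inward on $\partial\Omega$. By Brouwer's theorem it has a zero in $\Omega$. Hence $a(\nu)\in\Omega$ for every posterior $\nu$ on $\Omega$.

**Proof of Theorem 1(a).** Suppose that $\tilde G=\log$ and $\mathcal D\succeq0$. Then $W$ is convex along geodesics, so $W(\omega)\ge W(a)+DW(a)\tilde G(a,\omega)$. Take $a=a(\nu)$ and integrate against $\nu$. This gives $W(a(\nu))\le\int W\,d\nu$, so full disclosure is optimal.

Conversely, suppose that $\tilde G(a,b)\neq\log_ab$ for some $a,b\in\Omega$. Choose $\ell$ with $\ell^\top\tilde G(a,b)>\ell^\top\log_ab$. We construct a convex payoff that has gradient $\ell$ at $a$ and is almost affine along the geodesic from $a$ to $b$.

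Use normal coordinates $v=\log_a(\cdot)=(u,y)\in\mathbb R\times\mathbb R^{L-1}$, rotated so that $b$ lies on the $u$-axis. For small $r$, they are defined on a fixed ball, and $\Omega\subset\{|v|\le3r\}$. The Christoffel symbols and their first derivatives are bounded uniformly in $a$. The $u$-axis is an affinely parametrized geodesic. Hence there is a constant $C_0$, independent of $a$, $b$ and $r$, such that for every vector $e=(\alpha,h)$,
$$|\Gamma_v(e,e)|\le C_0\big(|y|\alpha^2+2|\alpha||h|+|h|^2\big). \tag{6}$$

Write $\mathcal D_F=D^2F-DF\,\Gamma$ for any function $F$. Set $A=1+3C_0+36C_0^2$, and take $r$ so small that $32A|v|^2\le1$ and $12C_0|v|\le1$ when $|v|\le 3r$. Then (6) gives $\mathcal D_{|v|^2}(e,e)\ge|e|^2$.

Let $\psi=(1+Au^2)|y|^2$. We have $|D\psi|\le3|y|$ and
$$D^2\psi(e,e)=2A|y|^2\alpha^2+8Au\alpha\,y^\top h+2(1+Au^2)|h|^2\ge A|y|^2\alpha^2+\tfrac32|h|^2 .$$
By (6), $|D\psi\,\Gamma(e,e)|\le(A-1)|y|^2\alpha^2+\frac12|h|^2$. Therefore $\mathcal D_\psi(e,e)\ge|y|^2\alpha^2+|h|^2$.

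Now let $W=\ell^\top v+\eta|v|^2+n\psi$, with $\eta>0$, and put $C_1=C_0|\ell|$. Then
$$\mathcal D_W(e,e)\ge\eta\alpha^2+n\big(|y|^2\alpha^2+|h|^2\big)-C_1\big(|y|\alpha^2+2|\alpha||h|+|h|^2\big).$$
This is positive definite once $n>C_1+4C_1^2/\eta$. Moreover $W(a)=0$ and $DW(a)=\ell^\top$. For small $\eta$,
$$W(b)=\ell^\top\log_ab+\eta|\log_ab|^2<\ell^\top\tilde G(a,b).$$

Let $\nu_s=(1-s)\delta_a+s\delta_b$. The implicit function theorem gives $a(\nu_s)=a+s\tilde G(a,b)+O(s^2)$. Hence $W(a(\nu_s))>\int W\,d\nu_s$ for small $s>0$. The strict inequality survives a weak approximation of $\nu_s$ by a prior with a positive density. At that prior, no disclosure is strictly better than full disclosure. Q.E.D.

Let $\mathcal E_a$ be the span of the functions $1,G_1(a,\cdot),\dots,G_L(a,\cdot)$ on $\Omega$. These functions are linearly independent, because $G(a,\cdot)$ is a local diffeomorphism at $a$.

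**Lemma A.1.** *Suppose that no disclosure is optimal at a prior $\mu$ with a positive density on $\Omega$. Let $a=a(\mu)$ and $\bar\lambda^\top=DW(a)\big(\int G_a(a,\omega)\,d\mu\big)^{-1}$. Then every component of $\bar\lambda^\top G_a(a,\cdot)$ belongs to $\mathcal E_a$.*

**Proof.** Put $\bar{\mathcal L}=W-\bar\lambda^\top G$, so that $\int\bar{\mathcal L}_a(a,\omega)\,d\mu=0$. Let $f$ be bounded with $\int f\,d\mu=0$, and let $a_s$ be the action at the posterior $(1+sf)\mu$. The payoff at this posterior is
$$\varphi(s)=\int\bar{\mathcal L}(a_s,\omega)(1+sf)\,d\mu .$$
Optimality of no disclosure gives $\varphi(s)+\varphi(-s)\le2\varphi(0)$. Hence
$$0\ge\varphi''(0)=2\,d(f)^\top\!\int\bar{\mathcal L}_af\,d\mu+d(f)^\top\Big(\int\bar{\mathcal L}_{aa}\,d\mu\Big)d(f),$$
where $d(f)=-(\int G_a\,d\mu)^{-1}\int Gf\,d\mu$.

Suppose that some component of $\bar{\mathcal L}_a(a,\cdot)$ is not in $\mathcal E_a$. Let $f_0$ be its residual after projection onto $\mathcal E_a$ in $L^2(\mu)$. Then $d(f_0)=0$, while $u=\int\bar{\mathcal L}_af_0\,d\mu\ne0$. By linear independence, there is a bounded, centered $f_1$ with $d(f_1)=u$. For $f=f_0+\theta f_1$ we get $\varphi''(0)=2\theta|u|^2+O(\theta^2)$. This is positive for small $\theta>0$, a contradiction. Q.E.D.

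**Proof of Theorem 1(b).** If $\tilde G$ has the stated form, then $\Gamma=Dg^{-1}D^2g$, and $g$ maps geodesics to segments. So $g(\Omega)$ is convex, and $\mathcal D\preceq0$ says that $W\circ g^{-1}$ is concave. Since $g(a(\nu))=\int g\,d\nu$, Jensen's inequality shows that no disclosure is optimal.

Conversely, fix $a\in\Omega$. The range of $G(a,\cdot)$ contains a neighborhood of zero. Mixing a small multiple of the uniform density with a suitable density concentrated near $a$ therefore gives a positive prior $\mu$ with $a(\mu)=a$.

For any vector $w$, consider $W(a')=w^\top(a'-a)-C|w||a'-a|^2$. If $C$ is large and $r$ is small, both depending only on a bound for $\Gamma$, then $\mathcal D\preceq0$ on $\Omega$. As $w$ varies, $\bar\lambda$ ranges over $\mathbb R^L$. By Lemma A.1, every entry of $G_a(a,\cdot)$ lies in $\mathcal E_a$. That is,
$$\partial_{a_j}G(a,\cdot)=A_j(a)\,G(a,\cdot)+b_j(a).$$
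The coefficients are continuous in $a$, by linear independence.

Solve this linear equation along the segment from $0$ to $a$. With $g=G(0,\cdot)$, we obtain $G(a,\cdot)=P(a)g+b(a)$ for an invertible matrix $P(a)$. Since $G(a,a)=0$, it follows that $G(a,\omega)=P(a)(g(\omega)-g(a))$.

The matrix $P(a)Dg(a)=-G_a(a,a)$ is invertible, which yields the stated form of $\tilde G$. Finally, $g(\omega)=g(a)$ implies $a=a_*(\omega)=\omega$, so $g$ is injective. Q.E.D.

## B The Small Uncertainty Limit: Proofs

For a design $S$, write $m=E[\omega|S]$ and $N=E[\omega\omega^\top|S]$. By Jensen's inequality, all their moments are bounded uniformly over designs.

**Lemma B.1.** *There are a cubic form $C(m)$ and a polynomial $F(m,\omega)$ such that, uniformly over designs, the expected payoff equals*
$$E\mathcal L(0,\varepsilon\omega)+\varepsilon^2E\Big[\tfrac12m^\top\mathcal Dm+\varepsilon\big(m^\top q(N)+C(m)\big)+\varepsilon^2\big(\mathcal P(N)+F(m,\omega)\big)\Big]+O(\varepsilon^5).$$

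**Proof.** Fix a posterior $\nu$ and a large integer $n$. Put
$$\sigma=\varepsilon\Big(\int|\omega|^nd\nu\Big)^{1/n},\qquad \theta_j=\varepsilon^j\int\omega^{\otimes j}d\nu\quad(1\le j\le4).$$
Then $|\theta_j|\le\sigma^j$. The payoff at $\nu$ is $\int\mathcal L(a,\varepsilon\omega)\,d\nu$ with $a=a(\nu)$. Monotonicity of $G$ gives $|a|\le c^{-1}|\int G(0,\varepsilon\omega)\,d\nu|$.

Suppose first that $\sigma$ is below a small fixed threshold. Then $a=O(\sigma)$. Replacing $G$ and $\mathcal L$ by their Taylor polynomials of degree four changes the integrals by $O(\sigma^5)$. By the implicit function theorem, $a$ is an analytic function of $\theta=(\theta_j)$ up to $O(\sigma^5)$, with linear part
$$\bar a=-G_a^{-1}\big(G_\omega\theta_1+\tfrac12G_{\omega\omega}:\theta_2+\cdots\big).$$
Consequently, $\int[\mathcal L(a,\varepsilon\omega)-\mathcal L(0,\varepsilon\omega)]\,d\nu$ is also an analytic function of $\theta$ up to $O(\sigma^5)$. It has no constant or linear part, because $\mathcal L_a(0,0)=0$. Its quadratic part is
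$$\bar a^\top\big(\mathcal L_{a\omega}\theta_1+\tfrac12\mathcal L_{a\omega\omega}:\theta_2+\cdots\big)+\tfrac12\bar a^\top\mathcal L_{aa}\bar a .$$

Give $\theta_j$ weight $j$. Terms of weight at least five contribute $O(\sigma^5)$. The remaining terms are of three kinds.

- Those of types $\theta_1^2$, $\theta_1\theta_2$ and $\theta_2^2$ sum to $\Phi(\theta_1,\theta_2)$, by (3).
- Those of type $\theta_1^3$ give $\varepsilon^3C(m)$.
- Those of types $\theta_1\theta_3$, $\theta_1^2\theta_2$ and $\theta_1^4$ give $\varepsilon^4\int F(m,\omega)\,d\nu$.

If $\sigma$ is above the threshold, polynomial growth bounds both the payoff and its expansion by $O(\sigma^n)$, provided $n$ is large. In both cases the error is $O(\sigma^5+\sigma^n)$. For every design, its expectation is $O(\varepsilon^5)$, since $E\sigma^n=\varepsilon^nE|\omega|^n$. Q.E.D.

**Lemma B.2.** *The set of designs with at most $K$ signals is compact. The expectation of any polynomial in finitely many posterior moments is continuous on it.*

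**Proof.** All designs have average posterior $\mu_0$, so they form a tight family by Markov's inequality. This property and the bound on the number of signals pass to weak limits.

Replace each monomial in $\omega$ by a bounded continuous truncation. The resulting posterior moments are bounded continuous functions of the posterior. By Jensen's inequality, the truncation error tends to zero in every $L^p$, uniformly over designs. Q.E.D.

**Proof of Theorem 2.** Subscripts $+$ and $-$ denote the components of a vector along $X$ and $Y$. If $X$ has dimension zero, the $+$ components are absent and functions of $X$ are constants.

*Step 1: rescaling.* Put
$$m^0=(X,0),\qquad z=(\xi,\zeta)=(m-m^0)/\varepsilon,\qquad B=\nabla C(m^0)+q(\omega\omega^\top).$$
Then $E[\xi|S]=0$, and $\zeta$ is $S$-measurable. Also,
$$E\,m^\top\mathcal Dm=E|X|^2-\varepsilon^2E|z|^2,\qquad E\,m^\top q(N)=E\,m^\top q(\omega\omega^\top).$$

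Let $Z=1+|m|+|\omega|$, so that $|z|\le Z/\varepsilon$. Considering the cases $Z\le\varepsilon^{-1/2}$ and $Z>\varepsilon^{-1/2}$ gives
$$\varepsilon|z|^2Z\le\varepsilon^{1/2}\big(|z|^2+Z^6\big). \tag{7}$$
In Lemma B.1, expand $C$ to first order around $m^0$, and replace $F(m,\omega)$ by $F(m^0,\omega)$. By (7) and the Cauchy–Schwarz inequality, the payoff equals
$$c_\varepsilon+\varepsilon^4\Big[J+O\big(\varepsilon^{1/2}(1+E|z|^2)\big)\Big],\qquad J=E\big[-\tfrac12|z|^2+z^\top B+\mathcal P(N)\big], \tag{8}$$
where $c_\varepsilon$ does not depend on the design.

Revealing only $X$ gives $z=0$, while $J\le-\frac14E|z|^2+O(1)$ for every design. Hence $E|z|^2$ is bounded along any asymptotically optimal family. By Lemma B.2, such a family has convergent subsequences, and every limit is *balanced*: it reveals $X$ and satisfies $E[Y|S]=0$.

*Step 2: a corrector.* Let $\rho$ be the density of $X$. For a matrix field $\Lambda(x)$ with columns $\Lambda_i$, put $\nabla^*\Lambda=-\rho^{-1}\sum_i\partial_i(\rho\Lambda_i)$. For polynomial fields, integration by parts gives $E[\beta^\top\nabla^*\Lambda]=E[D\beta:\Lambda]$.

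For a polynomial map $\beta$ from the space of $X$ to the space of $Y$, set
$$B^\beta=B+\big(D\beta(X)^\top Y,\ -\beta(X)\big).$$
We choose $\beta$ of degree at most two such that
$$E[B^\beta_-|X]=\nabla^*E\big[Y(B_+^\beta)^\top\big|X\big]. \tag{9}$$
This equation reads
$$\beta+\nabla^*(\Sigma_YD\beta)=E[B_-|X]-\nabla^*E[YB_+^\top|X].$$
Its right side has degree at most two, because $E[YB_+^\top|X]$ is affine and $\rho$ is Gaussian. The operator on the left preserves polynomials of degree at most two, and is positive definite in $L^2(\rho)$. So $\beta$ exists.

*Step 3: upper bound.* We have $E[Y^\top\beta(m_+)]=\varepsilon E[\zeta^\top\beta(m_+)]$ and $E[Y^\top\beta(X)]=0$. Expand $\beta$ around $X$ and use (7). When $E|z|^2$ is bounded, this gives
$$E[z^\top(B^\beta-B)]=O(\varepsilon^{1/2}).$$
So we may replace $B$ by $B^\beta$ in $J$. Maximizing over all $\xi$ with $E[\xi|S]=0$ and all $S$-measurable $\zeta$ yields $J\le H(S)+O(\varepsilon^{1/2})$, where
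$$H(S)=E\Big[\tfrac12\big|B_+^\beta-E[B_+^\beta|S]\big|^2+\tfrac12\big|E[B_-^\beta|S]\big|^2+\mathcal P(N)\Big].$$
The functional $H$ is continuous by Lemma B.2.

For a balanced design, put $\hat N=\operatorname{diag}(0,E[YY^\top|S]-\Sigma_Y)$. Then
$$N=E[\omega\omega^\top|X]+\hat N,\qquad E[B^\beta|S]=E[B^\beta|X]+q(\hat N),\qquad E[\hat N|X]=0 .$$
The cross terms in $H$ therefore vanish. If $H_0$ is the value of $H$ when only $X$ is revealed, we get
$$H(S)=H_0+E\big[\mathcal P(\hat N)-\tfrac12|q_+(\hat N)|^2+\tfrac12|q_-(\hat N)|^2\big]=H_0+E\mathcal Q(\hat N)\le H_0+\mathcal V_K. \tag{10}$$
The last inequality holds because the posteriors about $Y$ are feasible in (4).

*Step 4: lower bound.* Take a design feasible in (4). By martingale convergence, we may assume that it has finitely many signals $k$, at an arbitrarily small loss of value. Let $\pi_k(y)$ be their conditional probabilities and $p_k>0$ their total probabilities. Replacing $\pi_k$ by $(1-\eta)\pi_k+\eta p_k$, we may also assume that $\pi_k$ is bounded away from zero.

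For the balanced signal $(X,k)$, define
$$\xi_k=B_+^\beta-E[B_+^\beta|X,k],\qquad\zeta_k=E[B_-^\beta|X,k],$$
$$\Lambda_k=E[Y\xi_k^\top|X,k],\qquad g_k=\zeta_k-\nabla^*\Lambda_k .$$
These are polynomials. Since $E[Y|k]=0$, equation (9) gives $\sum_kp_kg_k=0$. For $z^*=(\xi_k,\zeta_k)$, it follows that $E[z^{*\top}(B^\beta-B)]=-E[\beta^\top g_k]=0$. Hence
$$E\big[-\tfrac12|z^*|^2+z^{*\top}B+\mathcal P(N)\big]=H(X,k). \tag{11}$$

We now construct designs whose $z$ approximates $z^*$. Fix a smooth, compactly supported function equal to one near the origin. Let $\chi(x)$ be its dilation by a large factor $n$, and put
$$\tilde\xi_k=\chi(X)\Big(\xi_k\mathbf 1_{|Y|\le n}-E\big[\xi_k\mathbf 1_{|Y|\le n}\,\big|\,X,k\big]\Big),\qquad\tilde g_k=\chi g_k,$$
$$\tilde\zeta_k=\tilde g_k+\nabla^*E[Y\tilde\xi_k^\top|X,k].$$
As $n\to\infty$, $(\tilde\xi_k,\tilde\zeta_k)\to z^*$ in $L^2$. Also fix a bounded function $h$ with $Eh(Y)=0$ and $E[Yh(Y)^\top]=I$. It exists because $\Sigma_Y$ is invertible.

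Fix $n$, and let $\varepsilon$ be small. Given $\omega=(x,y)$, the sender draws $k$ with probability
$$\pi_k(y)+\varepsilon p_k\,\tilde g_k(x)^\top h(y).$$
These numbers are positive and sum to one. She then sends $S=(s,k)$, where $s=x+\varepsilon\tilde\xi_k(x,y)$. If $X$ has dimension zero, this design has at most $K$ signals.

For each $y$ and $k$, the map $x\mapsto s$ is a diffeomorphism. Its derivatives are bounded uniformly in $y$, and it is the identity outside $\operatorname{supp}\chi$. So the density of $(s,y,k)$, with respect to $ds$ and the law of $Y$, is
$$\rho\pi_k+\varepsilon\big[\rho\,p_k\,\tilde g_k^\top h-\pi_k\operatorname{div}_s(\rho\,\tilde\xi_k)\big]+O(\varepsilon^2).$$
The error is uniform, and the density equals $\rho\pi_k$ for $s$ outside $\operatorname{supp}\chi$. On that support, $\rho$ is bounded below. Integrating in $y$, and using $E[Y|k]=0$ and $E[\tilde\xi_k|X,k]=0$, we obtain
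$$m_-=\varepsilon\tilde\zeta_k(s)+O(\varepsilon^2),\qquad m_+=s-\varepsilon E[\tilde\xi_k|S]=s+O(\varepsilon^2).$$

Thus $z=(\tilde\xi_k,\tilde\zeta_k)+O(\varepsilon)$. Likewise, $N$ differs from its value under the signal $(X,k)$ by $O(\varepsilon(1+|X|))$. So $J$ converges to the left side of (11), with $(\tilde\xi_k,\tilde\zeta_k)$ in place of $z^*$. Let $n\to\infty$, and then optimize the design in (4). By (8), (10) and (11),
$$\liminf_{\varepsilon\to0}\ \varepsilon^{-4}\big(V_K(\varepsilon)-c_\varepsilon\big)\ge H_0+\mathcal V_K .$$

*Step 5: conclusion.* By Steps 3 and 4, $\varepsilon^{-4}(V_K(\varepsilon)-c_\varepsilon)\to H_0+\mathcal V_K$, and every limit design attains equality in (10). So its posteriors about $Y$ solve (4). If $X$ has dimension zero, we may subtract the same formula for $K=1$, where $\mathcal V_1=0$. This gives the expansion of $V_K-V_1$.

If $\mathcal Q_Y\le0$, then $\mathcal V_K=0$. Suppose instead that $\mathcal Q_Y(N_0)>0$. Monomials are linearly independent under a density, so there is a bounded $f(Y)$ with $Ef=0$, $E[fY]=0$ and $E[fYY^\top]=N_0$. For small $s$, the binary signal with probabilities $(1\pm sf)/2$ is feasible in (4) and has value $s^2\mathcal Q_Y(N_0)>0$. Q.E.D.

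**Proof of Proposition 3.** Substitute $z'=z+\frac12G_\omega^{-1}G_{\omega\omega}:N$ in (3). Then $d=-\mathcal Gz'$, and
$$\mathcal L_a[z,N]=\mathcal L_{a\omega}z'+\tfrac12\big(\mathcal L_{a\omega\omega}-\mathcal L_{a\omega}G_\omega^{-1}G_{\omega\omega}\big):N .$$
Hence $\Phi=\frac12z'^\top\mathcal Dz'+z'^\top T(N)$, whose critical value is given by (5). Q.E.D.

**Proof of Corollary 4.** By (2), $\mathcal G$ is invertible, so Proposition 3 applies. Problem (4) is to maximize $\frac12E\|E[t|S]\|^2$ subject to $E[\omega|S]=0$.

Let $K$ be finite, and let $(\pi_k)$ be a solution. Each of its posteriors has a density, so $t$ is not almost surely affine under it. Hence there is a bounded function $f$ that is orthogonal, under that posterior, to $1$ and $\omega$ but not to $t$. Splitting the signal with probabilities $(1\pm sf)/2$ preserves the constraint and strictly raises the objective. Merging two signals with equal $c_k=E[t|k]$ costs nothing. Therefore all $K$ signals are used, and the $c_k$ are distinct.

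For any feasible $(\pi'_k)$, the objective is at least
$$\sum_k\int\big(\langle c_k,t\rangle-\tfrac12\|c_k\|^2\big)\,\pi_k'\,d\mu_0 ,$$
with equality at $(\pi_k)$. So $(\pi_k)$ maximizes this linear functional subject to $\int\omega\pi_k'\,d\mu_0=0$ for all $k$.

Perturbing $\pi_k'=1/K$ by small multiples of the components of $h$ shows that the constraint values fill a neighborhood of zero in the subspace where they sum to zero. Hence Lagrange multipliers $b_k$ exist. It follows that, almost everywhere, $\pi_k>0$ only where $k$ attains the stated maximum.

For $k\ne l$, the conditional means of $\langle c_k-c_l,t\rangle$ given signals $k$ and $l$ differ by $\|c_k-c_l\|^2>0$. So this polynomial has a non-zero quadratic part, and ties occur on a null set. Thus the solution is a partition.

If designs with at most $K$ signals converge to this partition, then their signal probabilities converge weakly to the indicators $\mathbf 1_{\Omega_k}$, after relabeling. Since they take values in $[0,1]$, they also converge in $L^1(\mu_0)$.

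Finally, suppose that $\mu_0$ is symmetric. Since $t$ is even, every signal that is a function of $t(\omega)$ satisfies $E[\omega|S]=0$. The objective equals
$$\tfrac12E\|t\|^2-\tfrac12E\big\|t-E[t|S]\big\|^2 .$$
Without the constraint, this is the $K$-means problem for $t$, which is solved by a function of $t$. So the constraint does not change the value, and every solution of (4) is an optimal $K$-means clustering. For $K=\infty$, the value is $\frac12E\|t\|^2$, and it is attained only if $E[t|S]=t$ almost surely. Q.E.D.
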